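\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\mm}{\mathfrak{m}}
\allowdisplaybreaks

\begin{document}
\title{Trading Precision for Meters: A Cube-Root Law\\ for Load Observability in Radial Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coupling the power flow equations across time lets a utility infer non-metered loads from fewer meters. Existing guarantees for this technique concern the rank of a Jacobian matrix, and do not say how much noise it tolerates. This work determines the rate at which precision can be traded for meters on radial feeders under the exact AC model. At loading level $\epsilon$, the least visible combination of loads affects the readings as $\epsilon^{\kappa}$ for an integer $\kappa$, so the required number of noisy time slots grows as $\epsilon^{-2\kappa}$. For every tree, every meter placement, and almost all impedances and loads, it is proved that $\max\{L,R-2\}\le\kappa\le L+R+4$ with $R=\lceil(6S)^{1/3}\rceil$. Here $L$ is the largest number of unknown loads hanging from one bus of the metered trunk, and $S$ is the largest number between consecutive meters or junctions. This gives $\kappa$ within an additive constant when laterals are short, and essentially within a factor of two in general. A non-asymptotic converse shows that every adaptive probing scheme needs a number of slots exponential in the cube root of the number of loads per meter. A placement with near-optimal $\kappa$ can be found in polynomial time.
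\end{abstract}

\section{Introduction}\label{sec:intro}
Dispatching a distribution grid requires knowing its loads, yet few buses report in real time. Bhela, Kekatos, and Veeramachaneni observed that time can stand in for meters~\cite{BKV}. If non-metered loads stay constant while metered injections change, the power flow equations of several instants share their unknowns. With two instants, the count of equations asks for one voltage magnitude meter per unknown load instead of two. If inverters probe the grid over $T$ slots, it asks for only $2/T$ meters per load~\cite{PartI}. The count suggests that a patient operator needs almost no meters. The question is how far this exchange can go when readings have finite precision.

The available analyses do not answer it. The disjoint-path criterion of~\cite{BKV} and the matching conditions of~\cite{PartI} are derived from the sparsity pattern of the coupled Jacobian, while the criteria of~\cite{GSIP} use a linearized model. Experiments show that full rank is a weak guarantee. For six unknown loads on a 34-bus feeder, reference~\cite{PartII} reports condition numbers between $3\cdot10^6$ and $10^9$. Identifiability has also been studied for topologies and line admittances~\cite{CK,IPF,Tutorial,Rin}. To the best of our knowledge, no previous result says how ill-conditioned load recovery must be, or which features of a placement make it so.

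Related questions have been studied outside power systems. Mandache proved exponential instability for the Calder\'on problem by showing that boundary data are highly compressible~\cite{Mandache}; see~\cite{KRS} for a general treatment. Conversely, higher-order terms of a nonlinear response can reveal what its linearization hides~\cite{KLU}. In estimation under group actions, sample complexity is governed by the lowest degree of invariants that identifies the signal~\cite{Orbit}. The present work identifies the analogous degree for power flow and bounds it from both sides.

There are three contributions. First, Section~\ref{sec:problem} defines the order of observability, and Section~\ref{sec:analysis} characterizes it by two counts read off the feeder graph. The characterization includes the sharp constant: a line between two meters reveals about $k^3/6$ loads at order $k$, whereas a non-metered lateral reveals about $k$. Second, Section~\ref{sec:noise} transfers the result to magnitude-only data, and gives an impossibility theorem with explicit constants that holds for all impedances. Third, Section~\ref{sec:placement} derives a meter placement rule with a guarantee. Section~\ref{sec:conclusions} concludes, and proofs are collected in the Appendix.

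\emph{Notation}: Boldface letters denote vectors and matrices, calligraphic letters denote sets and vector spaces, and $^*$ denotes conjugation. The relation $a\lesssim b$ means that $a\le Cb$ for all small $\epsilon$, where $C$ may depend on the feeder and its loads but not on $\epsilon$. We write $a\asymp b$ if also $b\lesssim a$. A property holds for \emph{almost all} parameters if it holds outside the zero set of a nonzero polynomial.

\section{Problem Formulation}\label{sec:problem}

\subsection{Modeling Preliminaries}
A single-phase radial feeder is a tree on buses $0,\ldots,N$, rooted at the substation $0$. As in~\cite{BKV}, shunts are ignored and the substation has a single child, labeled $1$. The line feeding bus $n$ has impedance $z_n$. Bus $n$ draws the complex power $\epsilon s_n$, where $\epsilon>0$ is the \emph{loading level}. With $V_0=\sqrt{v_0}$, the voltages satisfy
\begin{equation}\label{eq:pf}
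V_n=V_0-\epsilon\sum_{m=1}^N Z_{nm}\,s_m^*/V_m^*
\end{equation}
where $Z_{nm}$ is the impedance shared by the paths from the substation to $n$ and $m$. Buses $1,\ldots,N$ fall into three sets:
\begin{itemize}
\item At the $M\ge1$ metered buses $\mathcal{M}$, the operator sets $s_m$ anywhere in a closed disc of positive radius and reads $|V_m|$. These $s_m$ form the vector $\mathbf{u}$.
\item At the $O\ge1$ non-metered buses $\mathcal{O}$, the loads are unknown and constant in time. Their real and imaginary parts form $\mathbf{s}\in\mathbb{R}^{2O}$, and each entry lies in a known compact interval.
\item At the remaining buses $\mathcal{C}$, the loads are known and constant, possibly zero.
\end{itemize}
The operator also selects $v_0\in[v_{\min},v_{\max}]$, where $0<v_{\min}<v_{\max}$, and reads the complex power $P_0$ supplied by the substation. Both capabilities are removed in Section~\ref{subsec:fixed}. A pair $(\mathbf{u},v_0)$ is called a \emph{set-point}.

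Let $\bar s_n$ be the largest admissible $|s_n|$, and let $\bar s:=\sum_n\bar s_n$. Loads are scaled so that $\sum_m|Z_{nm}|\bar s_m\le1$ for all $n$. Thus $\epsilon$ bounds the linearized per-unit voltage drop. The readings $\mathbf{r}\in\mathbb{R}^{M+2}$ of one slot are $|V_m|^2/v_0$ for $m\in\mathcal{M}$, and the real and imaginary parts of $P_0/(v_0\bar s)$.

The feeder operates at the high-voltage solution of \eqref{eq:pf}, described next. Its series is the one used in holomorphic embedding~\cite{Trias}, and the threshold $1/4$ is familiar from~\cite{BZ}.

\begin{lemma}\label{le:series}
If $\lambda:=\epsilon/v_0<1/4$, then \eqref{eq:pf} has a solution given by a convergent power series in $\lambda$, and
\begin{equation}\label{eq:series}
\mathbf{r}=\mathbf{r}_0+\sum_{d\ge1}\lambda^d\,\mathbf{r}_d(\mathbf{u},\mathbf{s}).
\end{equation}
Here $\mathbf{r}_0$ is constant, and $\mathbf{r}_d$ is a polynomial in the impedances, the loads, and their conjugates, with $\|\mathbf{r}_d\|_\infty\le3\cdot4^{d-1}$. The coefficients of $V_n/V_0$ obey the same bound.
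\end{lemma}

\subsection{The Order of Observability}
Once the states are eliminated, the coupled power flow problem of~\cite{BKV,PartI} asks for $\mathbf{s}$ given $\mathbf{r}$ at $T$ set-points. The Jacobian of one slot is
\[
\mathbf{J}(\mathbf{u},v_0):=\frac{\partial\mathbf{r}}{\partial\mathbf{s}}=\sum_{d\ge1}\lambda^d\,\mathbf{J}_d(\mathbf{u}).
\]
The matrix $\mathbf{J}_1$ is that of the linearized model and does not depend on $\mathbf{u}$. Any rank gained by coupling therefore comes from the weaker terms with $d\ge2$.

\begin{definition}
The \emph{order of observability} $\kappa$ is the least $k$ for which only $\bd=\mathbf{0}$ satisfies
\begin{equation}\label{eq:kernel}
\mathbf{J}_d(\mathbf{u})\bd=\mathbf{0}\quad\text{for all }\mathbf{u}\text{ and all }d\le k.
\end{equation}
If there is no such $k$, then $\kappa=\infty$.
\end{definition}

The order governs the sensitivity to the least visible load direction,
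\begin{equation}\label{eq:gamma}
\gamma:=\min_{\|\bd\|=1}\ \max_{\mathbf{u},v_0}\ \|\mathbf{J}(\mathbf{u},v_0)\bd\|.
\end{equation}

\begin{lemma}\label{le:gamma}
If $\kappa<\infty$, then $\gamma\asymp\epsilon^\kappa$. This remains true when the maximum in \eqref{eq:gamma} is restricted to a suitable list of at most $2O\kappa$ set-points, independent of $\epsilon$.
\end{lemma}

Suppose that every reading carries independent Gaussian noise of variance $\sigma^2$. The Fisher information of $T$ slots is $\sigma^{-2}$ times the expected sum of their matrices $\mathbf{J}^\top\mathbf{J}$. Its least eigenvalue is at most $T\gamma^2/\sigma^2$, even if set-points are chosen adaptively. Cycling through the list of Lemma~\ref{le:gamma} attains this value up to a constant. Hence
\begin{equation}\label{eq:slots}
T\asymp\sigma^2\epsilon^{-2\kappa}
\end{equation}
slots are necessary and sufficient to bring the Cram\'er--Rao bound on $\mathbf{s}$ below a fixed level. It remains to find $\kappa$.

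\section{Local Observability Analysis}\label{sec:analysis}

\subsection{Feeder Sections as Two-Ports}\label{subsec:ports}
The \emph{trunk} consists of the buses $n\neq0$ that lie on a path from the substation to a metered bus. The \emph{cluster} of a trunk bus consists of that bus and all off-trunk laterals attached to it. A trunk bus is a \emph{key bus} if it is metered or has at least two children on the trunk. Every trunk bus has a unique first key bus at or below it. The clusters of the trunk buses that share the same first key bus form a \emph{section}. Sections partition the buses $1,\ldots,N$. There are at most $2M-1$ of them, since every leaf of the trunk is metered.

It is convenient to write the branch flow recursion~\cite{BW} in other variables. To a current $I$ drawn at voltage $V$, assign
\[
x:=I/V,\qquad y:=x^*,\qquad t:=\epsilon/|V|^2.
\]
Moving upstream across a line of impedance $z$ multiplies $V$ by $1+zx$. It therefore applies the map
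\begin{equation}\label{eq:line}
\Lambda_z(x,y,t):=\Big(\tfrac{x}{1+zx},\ \tfrac{y}{1+z^*y},\ \tfrac{t}{(1+zx)(1+z^*y)}\Big).
\end{equation}
A load $s$ draws $(x,y)=(s^*,s)t$. More generally, by Lemma~\ref{le:series}, any subnetwork hanging from a bus draws $(x,y)=\mathbf{c}(t)$. Here $\mathbf{c}=(c_1,c_2)$ is a power series without constant term, whose linear term is that of the total load. Moving upstream past this subnetwork applies
\begin{equation}\label{eq:shunt}
\Psi_{\mathbf{c}}(x,y,t):=\big(x+c_1(t),\ y+c_2(t),\ t\big).
\end{equation}
Consider a section with trunk buses $n_1,\ldots,n_r$ from top to bottom, whose clusters draw $\mathbf{c}_1,\ldots,\mathbf{c}_r$. If $n_r$ is metered, its own load is left out of $\mathbf{c}_r$. The \emph{section map} is
\[
\Phi=(\Phi^x,\Phi^y,\Phi^t):=\Lambda_{z_{n_1}}\circ\Psi_{\mathbf{c}_1}\circ\cdots\circ\Lambda_{z_{n_r}}\circ\Psi_{\mathbf{c}_r}.
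\]
Let $\Phi_j$ denote the left part of this composition, up to and including $\Lambda_{z_{n_j}}$.

From now on $x,y,t$ are independent formal variables, and $\mm^e$ is the set of power series with no term of degree below $e$. Let $\mathcal{D}$ be the space of vector fields
\[
f\,\partial_x+g\,\partial_y+h\,t\partial_t
\]
with power series $f,g,h$. Let $\mathcal{D}_k$ be the finite-dimensional quotient in which $f,g,h$ are taken modulo $\mm^{k+1}$. Two subspaces of $\mathcal{D}_k$ will be used:
\begin{itemize}
\item $\mathcal{U}$ consists of the fields $f(t)\partial_x+g(t)\partial_y$ with $f(0)=g(0)=0$. They are written as pairs $(f,g)$.
\item $\mathcal{G}$ consists of the fields in which $h$ depends on $t$ only, and $f,g$ have degree at most one in $(x,y)$.
\end{itemize}
The maps \eqref{eq:line}--\eqref{eq:shunt} are invertible, fix the origin, and multiply $t$ by an invertible series. So for any composition $\Theta$ of them, the push-forward $\Theta_*X:=(D\Theta\cdot X)\circ\Theta^{-1}$ preserves $\mathcal{D}$, $t\mathcal{D}$, and $\mm^{k+1}\mathcal{D}$. In particular, it acts invertibly on $\mathcal{D}_k$.

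A dot denotes the derivative with respect to $\mathbf{s}$ in a direction $\bd$. By the chain rule, $\bd$ perturbs a section map by the field
\begin{equation}\label{eq:field}
X(\bd):=\dot\Phi\circ\Phi^{-1}=\sum_{j=1}^r(\Phi_j)_*\dot{\mathbf{c}}_j.
\end{equation}

\subsection{A Graph-Theoretic Characterization}
Let $L$ be the largest number of non-metered buses in a cluster, and $S$ the largest number in a section. Define
\[
R:=\big\lceil(6S)^{1/3}\big\rceil.
\]
The main result is the following.

\begin{theorem}\label{th:main}
Fix any radial feeder graph, any partition $(\mathcal{M},\mathcal{O},\mathcal{C})$, and any loads on $\mathcal{C}$. For almost all impedances and non-metered loads,
\begin{equation}\label{eq:main}
\max\{L,\ R-2\}\ \le\ \kappa\ \le\ L+R+4.
\end{equation}
The lower bound holds for all impedances and loads.
\end{theorem}

If clusters have bounded size, $\kappa$ equals $(6S)^{1/3}$ up to an additive constant. If $L$ is much larger than $S^{1/3}$, then $\kappa$ is asymptotic to $L$. The depth of the tree and the number of non-metered junctions do not enter the bounds.

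As an example, take a line with one metered bus and 1000 unknown loads. With the meter at the far end, $L=1$ and $R=19$, so $17\le\kappa\le24$. With the meter at bus $1$, all loads belong to one cluster, so $1000\le\kappa\le1023$. Given enough slots, the coupled Jacobian has full rank in both cases. A rank test cannot separate the two placements, although by \eqref{eq:slots} their costs differ enormously.

\begin{remark}
The criterion of~\cite{BKV} asks for vertex-disjoint paths from all of $\mathcal{O}$ to $\mathcal{M}$. A path starting in a cluster contains its trunk bus, and a path starting in a section contains $n_1$ or $n_r$. The criterion thus forces $L\le1$ and $S\le2$, and Theorem~\ref{th:main} gives $\kappa\le8$ for almost all such feeders, of any size.
\end{remark}

\begin{remark}
The upper bound cannot hold for all parameters. If two non-metered leaves have the same parent, impedance, and load, then opposite changes in their loads cancel to first order, and $\kappa=\infty$.
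\end{remark}

\subsection{Rank of the Truncated Jacobian}
The lower bound rests on two facts. The readings see a section only through its map, and this map has few coefficients.

\begin{lemma}[Reduction to sections]\label{le:reduce}
The coefficients $\mathbf{r}_1,\ldots,\mathbf{r}_k$ depend on $\mathbf{s}$ only through the terms of degree at most $k$ in the series $\Phi^x$, $\Phi^y$, and $\Phi^t/t$ of the sections. For $d\le k$, the vector $\mathbf{J}_d(\mathbf{u})\bd$ is a complex-linear function of the fields $X(\bd)\in\mathcal{D}_k$ of the sections.
\end{lemma}

\begin{lemma}[Dimension count]\label{le:count}
For $k\ge1$, all fields \eqref{eq:field} lie in a complex subspace of $\mathcal{D}_k$ of dimension at most $2\binom{k+2}{3}+k^2$.
\end{lemma}

The upper bound is harder, because the voltages and flows at the ends of a section are mostly not measured. The next lemma isolates one section without losing any order. The lemma after it shows that the loads of that section can be told apart.

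\begin{lemma}[Isolating a section]\label{le:isolate}
Let $\bd$ satisfy \eqref{eq:kernel} with $k\ge1$. If $\bd$ vanishes on all sections below a given section, then the field $X(\bd)\in\mathcal{D}_k$ of that section lies in $\mathcal{G}$.
\end{lemma}

\begin{lemma}[Independence within a section]\label{le:indep}
Let $k=L+R+4$. For almost all impedances and non-metered loads, the field $X(\bd)\in\mathcal{D}_k$ of a section lies in $\mathcal{G}$ only if $\bd$ vanishes on that section.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Up to degree $k$, the series $\dot{\mathbf{c}}$ of a cluster has $2k$ real coefficients, as its two components are conjugate. If $k<L$, some $\bd\ne\mathbf{0}$ supported on one cluster annihilates them. This $\bd$ satisfies \eqref{eq:kernel} by Lemma~\ref{le:reduce}, so $\kappa\ge L$.

If $2S>2\binom{k+2}{3}+k^2$, Lemma~\ref{le:count} gives a complex $\bd\ne\mathbf{0}$, supported on one section, with $X(\bd)=0$ in $\mathcal{D}_k$. The matrices $\mathbf{J}_d$ are real, so the real and imaginary parts of $\bd$ satisfy \eqref{eq:kernel}. Hence $6S\le\kappa^3+6\kappa^2+2\kappa\le(\kappa+2)^3$, and $\kappa\ge R-2$.

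Finally, let $k=L+R+4$ and suppose that $\bd\ne\mathbf{0}$ satisfies \eqref{eq:kernel}. For a lowest section on which $\bd$ is nonzero, Lemma~\ref{le:isolate} gives $X(\bd)\in\mathcal{G}$. For almost all parameters, this contradicts Lemma~\ref{le:indep}.
\end{IEEEproof}

\section{Restricted and Noisy Measurements}\label{sec:noise}

\subsection{Magnitude-Only Data}\label{subsec:fixed}
The data in~\cite{BKV} do not include the substation power, and an operator may be unwilling to move the substation voltage. A single inverter at the feeder head replaces both, and at most doubles the exponent.

\begin{theorem}\label{th:fixed}
Let $1\in\mathcal{M}$, $z_1\ne0$, and $\kappa<\infty$. Define $\gamma_0$ as in \eqref{eq:gamma}, but with $v_0=1$ fixed and with $|V_m|^2$, $m\in\mathcal{M}$, as the only readings. Then
\[
\epsilon^{2\kappa}\lesssim\gamma_0\lesssim\epsilon^{\kappa}.
\]
\end{theorem}

\subsection{A Non-Asymptotic Limit}
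The constants in \eqref{eq:slots} depend on the feeder, and the Cram\'er--Rao bound is local. The next result has neither limitation. It holds for all impedances and all estimators.

\begin{theorem}\label{th:limit}
Suppose that $\theta:=4\epsilon/v_{\min}\le1/2$. Let $k\ge0$ be an integer, and let $D:=\frac43M(k+1)^3$.

(a) There are two admissible load vectors that lie at opposite ends of their intervals in all but at most $D$ of the $2O$ entries, and have the following property. At every set-point, each reading and each phasor $V_m/V_0$, $m\in\mathcal{M}$, differs between them by at most $3\theta^{k+1}$.

(b) Suppose that $\mathbf{r}$ is observed in Gaussian noise over
\[
T\le\frac{\sigma^2}{9(M+2)}\,\theta^{-2k-2}
\]
adaptively chosen slots. Then every estimator fails on one of these two vectors with probability at least $1/4$. Failure means that at least $O-D/2$ entries are wrong by half the length of their interval or more.
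\end{theorem}

An error of half the interval is what one gets by guessing its midpoint. When $3O\ge4M$, choose $k+1=\lfloor(3O/(4M))^{1/3}\rfloor$, so that $D\le O$. A quarter of all entries then remain unknown unless $T(M+2)/\sigma^2$ is exponential in $(O/M)^{1/3}$. In particular, if $T/\sigma^2$ is polynomial in $N$, learning the loads takes at least a constant times $O/\log^3N$ meters. Coupling across time then saves at most a polylogarithmic factor. Buses whose known injections vary are covered by counting them in $M$.

\section{Meter Placement}\label{sec:placement}
Theorem~\ref{th:main} reduces the design of a placement to a combinatorial problem. Suppose that a bus leaves $\mathcal{O}$ or $\mathcal{C}$ when it receives a probing meter, and that the budget $M$ is smaller than the initial number of unknown loads. Let $\kappa_{\mathrm{opt}}$ be the least order attainable with at most $M$ meters.

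\begin{corollary}\label{co:place}
A placement of at most $M$ meters minimizing $\max\{L,R\}$ can be computed from the feeder graph in polynomial time. For almost all impedances and loads, it satisfies $\kappa\le2\kappa_{\mathrm{opt}}+8$.
\end{corollary}

More can be said for a line of $N$ unknown loads. Every placement has at most $M$ sections, so $S\ge N/M-1$. Evenly spaced meters that include the last bus give $L=1$ and $S\le N/M$. For almost all parameters, it follows that
\[
\big(6(N/M-1)\big)^{1/3}-2\ \le\ \kappa_{\mathrm{opt}}\ \le\ (6N/M)^{1/3}+6.
\]

\section{Conclusions}\label{sec:conclusions}
The noise sensitivity of coupled power flow on a radial feeder is governed by one integer, which is essentially determined by the largest cluster and the largest section. Order $k$ reveals about $k$ loads on a lateral and about $k^3/6$ loads along a section. Probing can thus replace many meters, but only at a precision exponential in the cube root of the saving.

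Some questions remain. The bounds in \eqref{eq:main} differ by up to a factor of two when $L$ and $R$ are comparable. The positive results are local and asymptotic in $\epsilon$, and their feeder-dependent constants have not been estimated analytically or numerically. Meshed and multi-phase grids are not covered.

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{le:series}]
With $w_n:=1-V_n/V_0$, equation \eqref{eq:pf} reads $w_n=\lambda\sum_mZ_{nm}s_m^*/(1-w_m^*)$. Equating powers of the real variable $\lambda$ determines the coefficients of $w_n$ recursively as polynomials. By induction, their moduli are at most the coefficients of the series $F$ defined by $F=\lambda/(1-F)$ and $F(0)=0$. The $d$-th coefficient of $F$ is a Catalan number, at most $4^{d-1}$. Likewise, $P_0/(v_0\bar s)=\lambda\sum_n(s_n/\bar s)/(1-w_n)$ is dominated by $F$, and $|V_n|^2/v_0$ is dominated by $(1+F)^2=1+3F-\lambda$.
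\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:gamma}]
A unit vector satisfying \eqref{eq:kernel} with $k=\kappa-1$ shows that $\gamma\lesssim\epsilon^\kappa$.

For the converse, select vectors $\mathbf{u}$ one at a time, each reducing the common kernel of the matrices $\mathbf{J}_d(\mathbf{u})$, $d\le\kappa$. After at most $2O$ choices this kernel is trivial. Pair each selected $\mathbf{u}$ with $\kappa$ distinct values of $v_0$. The matrix of powers $v_0^{-d}$, $1\le d\le\kappa$, is invertible. Hence, for unit $\bd$, selected $\mathbf{u}$, and $d\le\kappa$,
\[
\epsilon^d\|\mathbf{J}_d(\mathbf{u})\bd\|\lesssim\max\|\mathbf{J}\bd\|+\epsilon^{\kappa+1}
\]
where the maximum is over the list. The largest left-hand side is $\gtrsim\epsilon^\kappa$, uniformly in $\bd$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:reduce}]
Index each section by its key bus $a$, and let $p(a)$ be the parent of its top bus. Let $\xi_a=(x_a,y_a,t_a)$ be the argument of its map $\Phi_{(a)}$ at the power flow solution. Then $t_0=\lambda$ and
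\begin{align*}
(x_a,y_a)&=(s_a^*,s_a)t_a+\sum_{b:\,p(b)=a}\big(\Phi_{(b)}^x,\Phi_{(b)}^y\big)(\xi_b)\\
t_a&=t_{p(a)}\big/\big(\Phi_{(a)}^t/t\big)(\xi_a)
\end{align*}
where the term with $s_a$ is present only for $a\in\mathcal{M}$.

Initially, $t_a=\lambda$ modulo $\lambda^2$. Suppose that all $t_a$ are known modulo $\lambda^{d+1}$, where $d\le k$. Sweeping the first relation upwards gives all $(x_a,y_a)$, and also $P_0/v_0$, modulo $\lambda^{d+1}$. Sweeping the second downwards gives all $t_a$ modulo $\lambda^{d+2}$. Since $|V_m|^2/v_0=\lambda/t_m$, this yields $\mathbf{r}_1,\ldots,\mathbf{r}_k$ as polynomials in the stated terms.

If $X(\bd)$ has components $f,g,h$, then $\dot\Phi^x=f\circ\Phi$, $\dot\Phi^y=g\circ\Phi$, and $\dot\Phi^t=\Phi^t\cdot(h\circ\Phi)$. The second claim follows by the chain rule.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:count}]
The Jacobian determinant of $\Lambda_z$ is $(1+zx)^{-3}(1+z^*y)^{-3}$, and that of $\Psi_{\mathbf{c}}$ is $1$. Both maps therefore preserve the volume form $t^{-3}\,dx\,dy\,dt$. Each $\dot{\mathbf{c}}_j$ lies in $t\mathcal{D}$ and is divergence-free for this form, so the same holds for $X(\bd)$. Thus $f,g,h$ are divisible by $t$, and
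\[
\partial_xf+\partial_yg+(t\partial_t-2)h=0.
\]
Up to degree $k$, each of $f$ and $g$ has $\binom{k+2}{3}$ coefficients. They determine all terms of $h$ of degree below $k$, except for the $\binom{k-1}{2}$ terms in which $t$ has exponent $2$. There are also $\binom{k+1}{2}$ terms of $h$ of degree $k$. Finally, $\binom{k-1}{2}+\binom{k+1}{2}=k^2-k+1\le k^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:isolate}]
Choose a metered bus $m$ at or below the key bus of the section, and fix all other metered loads. Treat everything attached to the path from $m$ to the substation, except $s_m$, as in \eqref{eq:shunt}. This gives a composition $\Omega$ of maps \eqref{eq:line}--\eqref{eq:shunt}, independent of $s_m$, with
\[
\Omega(s_m^*t_m,\ s_mt_m,\ t_m)=(P_0^*/v_0,\ P_0/v_0,\ \lambda).
\]
By \eqref{eq:kernel}, both $\dot P_0/v_0$ and $\dot t_m/t_m$ vanish modulo $\lambda^{k+1}$. Differentiating the identity shows that $\dot\Omega^x$, $\dot\Omega^y$, and $\dot\Omega^t/\Omega^t$ vanish modulo $t_m^{k+1}$ at $t_m(s_m^*,s_m,1)$. A homogeneous polynomial that vanishes at $(s_m^*,s_m,1)$ for all $s_m$ in a disc is zero. Hence $\dot\Omega\circ\Omega^{-1}=0$ in $\mathcal{D}_k$.

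Write $X:=X(\bd)$, and let $p$ be the parent of the top bus of the section. The factors of $\Omega$ to the right of $\Phi$ are not perturbed by $\bd$. If $p=0$, then $X=\dot\Omega\circ\Omega^{-1}=0$, as required.

Otherwise $p$ is a key bus, and $\Omega=\Omega_1\circ\Psi_{\mathbf{b}}\circ\Phi\circ\Omega_2$. Here $\dot\Omega_2=0$, and $\mathbf{b}$ accounts for everything attached to the path at $p$. There is a metered bus at $p$ or in another branch of $p$. Its load $w$ enters only $\mathbf{b}$, and contributes $(w^*,w)t$ to the linear term. Define $Y:=(\Omega_1)_*^{-1}(\dot\Omega_1\circ\Omega_1^{-1})$. For every $w$ in a disc,
\[
Y+\dot{\mathbf{b}}+(\Psi_{\mathbf{b}})_*X=0\quad\text{in }\mathcal{D}_k
\]
while $X$ and $Y$ do not depend on $w$. Put $\mathbf{x}=(x,y)$. Write the components of $X$ as $\mathbf{f}=(f,g)$ and $h$, and those of $Y$ as $\tilde{\mathbf{f}}$ and $\tilde h$. Composing with $\Psi_{\mathbf{b}}$ gives, modulo $\mm^{k+1}$,
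\begin{align}
\tilde h(\mathbf{x}+\mathbf{b},t)+h(\mathbf{x},t)&\equiv0\label{eq:pex1}\\
\tilde{\mathbf{f}}(\mathbf{x}+\mathbf{b},t)+\dot{\mathbf{b}}(t)+\mathbf{f}(\mathbf{x},t)+t\,\mathbf{b}'(t)\,h(\mathbf{x},t)&\equiv\mathbf{0}.\label{eq:pex2}
\end{align}

These are functional equations of Pexider type. In general, suppose that $F(\mathbf{x}+\mathbf{b},t)+H(\mathbf{x},t)\in\mm^e$ for all $w$, with $F,H$ independent of $w$. The derivative of $\mathbf{b}$ with respect to $(\mathrm{Re}\,w,\mathrm{Im}\,w)$ is $t$ times an invertible matrix of series. Differentiating in $w$ thus gives $\nabla_{\mathbf{x}}F\in\mm^{e-1}$. So $F$, and then $H$, depends only on $t$ modulo $\mm^e$.

Applied to \eqref{eq:pex1}, this shows that $h$ depends only on $t$ modulo $\mm^{k+1}$. Differentiating \eqref{eq:pex2} in $\mathbf{x}$ then gives $\nabla_{\mathbf{x}}\tilde{\mathbf{f}}(\mathbf{x}+\mathbf{b},t)+\nabla_{\mathbf{x}}\mathbf{f}(\mathbf{x},t)\in\mm^k$. Hence $\nabla_{\mathbf{x}}\mathbf{f}$ depends only on $t$ modulo $\mm^k$. It follows that $\mathbf{f}$ is affine in $\mathbf{x}$ modulo $\mm^{k+1}$, and so $X\in\mathcal{G}$.
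\end{IEEEproof}

Lemma~\ref{le:indep} is proved by growing a section one bus at a time. Using symmetry to show that each generic addition raises the rank fully is an idea from the study of secant varieties~\cite{BC}. Degeneration to initial terms is also standard~\cite[Ch.~15]{Eisenbud}. Throughout this proof and the next two lemmas, $k=L+R+4$, and $z,z^*,s,s^*$ are treated as \emph{independent} complex parameters. Differentiating \eqref{eq:line} gives
\begin{equation}\label{eq:push}
(\Lambda_z)_*(t^l\partial_x)=\frac{t^l\big[(1-zx)\partial_x-z\,t\partial_t\big]}{(1-zx)^{l-1}(1-z^*y)^{l}}.
\end{equation}
The formula for $t^l\partial_y$ follows by exchanging $(x,z)$ and $(y,z^*)$.

\begin{lemma}\label{le:room}
Let $\Theta$ be a composition of maps \eqref{eq:line}--\eqref{eq:shunt}, possibly empty. Let $\mathcal{G}\subseteq\mathcal{A}\subseteq\mathcal{D}_k$ with $\dim\mathcal{A}/\mathcal{G}<2S$. For some $(z,z^*)$, the image of $(\Theta\circ\Lambda_z)_*\mathcal{U}$ in $\mathcal{D}_k/\mathcal{A}$ has dimension at least $2L+3$.
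\end{lemma}

\begin{IEEEproof}
Let $\mathcal{U}_z:=(\Lambda_z)_*\mathcal{U}$ and $\mathcal{B}:=\Theta_*^{-1}\mathcal{A}$. We must bound from below the largest rank of $\mathcal{U}_z$ modulo $\mathcal{B}$.

The following degeneration is used repeatedly. Suppose that a scaling $G_\mu$ multiplies each basis monomial by an integer power of $\mu$, called its weight, and permutes the family $\{\mathcal{U}_z\}$. As $\mu\to0$, the space $G_\mu\mathcal{B}$ converges to the span $\mathcal{B}_0$ of the lowest-weight parts of elements of $\mathcal{B}$. This space has the same dimension as $\mathcal{B}$. It is invariant under $G_\mu$, and under every other scaling that preserved $\mathcal{B}$. By semicontinuity, for small $\mu$ the rank of $G_\mu^{-1}\mathcal{U}_z$ modulo $\mathcal{B}$ is at least the rank of $\mathcal{U}_z$ modulo $\mathcal{B}_0$. So $\mathcal{B}$ may be replaced by $\mathcal{B}_0$.

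First use the pull-back by the dilation $(x,y,t)\mapsto\mu(x,y,t)$. It preserves $\mathcal{U}$ and turns $\Lambda_z$ into $\Lambda_{\mu z}$. The linear part of $\Theta$ has the form $(x+at,y+bt,t)$, and its push-forward preserves $\mathcal{G}$. The other terms of $\Theta$ raise weights. Since $\mathcal{G}$ is spanned by monomials, we get $\mathcal{G}\subseteq\mathcal{B}_0$.

Next let $\pi$ keep the components $(f,g)$ of a field and delete their monomials of degree at most one in $(x,y)$. Then $\pi\mathcal{G}=0$, so $\dim\pi\mathcal{B}_0<2S$. Applying $\pi$ cannot increase the rank in question. By \eqref{eq:push}, the space $\pi\mathcal{U}_z$ is spanned by the projections of
\begin{equation}\label{eq:vectors}
\begin{gathered}
\big(t^l(1-zx)^{2-l}(1-z^*y)^{-l},\ 0\big)\\
\big(0,\ t^l(1-zx)^{-l}(1-z^*y)^{2-l}\big)
\end{gathered}
\end{equation}
for $1\le l\le k$. The family $\{\pi\mathcal{U}_z\}$ is permuted by separately scaling $x$, $y$, $t$, or the first component. These four degenerations replace $\pi\mathcal{B}_0$ by a space $\mathcal{B}_1$ spanned by fewer than $2S$ basis monomials.

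Set $z=z^*=1$, and consider the $2(k-4)$ vectors \eqref{eq:vectors} with $3\le l\le k-2$. Their nonzero component contains every monomial $t^lx^iy^j$ with a positive coefficient. After truncation and projection, they have disjoint supports of size $\binom{k-l+2}{2}-3$. Those not lying in $\mathcal{B}_1$ are therefore independent modulo $\mathcal{B}_1$. If there were at most $2L+2$ of them, then at least $2(R-1)$ vectors would lie in $\mathcal{B}_1$. Adding the smallest support sizes and using $R\ge2$ gives
\begin{align*}
\dim\mathcal{B}_1&\ge2\sum_{d=2}^{R}\Big[\tbinom{d+2}{2}-3\Big]\\
&=\frac{R(R-1)(R+7)}{3}\ge\frac{R^3}{3}\ge2S
\end{align*}
which is a contradiction.
\end{IEEEproof}

\begin{lemma}\label{le:plane}
Let $\mathcal{W}\subseteq\mathcal{U}$ contain $(t,0)$ and $(0,t)$ and have codimension at least $3$. Define
\[
\mathbf{e}(\alpha):=(1,\rho)\,t^2/(1-\alpha t)\in\mathcal{U}.
\]
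There are $\rho\in\{1,2\}$ and $\alpha,\beta\ne0$ such that both pairs $\{\mathbf{e}(\alpha),\partial_\alpha\mathbf{e}(\alpha)\}$ and $\{\mathbf{e}(\alpha),\mathbf{e}(\beta)\}$ are independent modulo $\mathcal{W}$.
\end{lemma}

\begin{IEEEproof}
For fixed $\rho$, the polynomial curve $\alpha\mapsto\mathbf{e}(\alpha)$ has the same span as the vectors $(1,\rho)t^l$, $2\le l\le k$. The curves for $\rho=1$ and $\rho=2$ together span $\mathcal{U}/\mathcal{W}$. So one of them spans at least a plane there. A polynomial curve that is everywhere parallel to its derivative spans at most a line. Hence the first pair is independent for some $\alpha\ne0$. The second pair is then independent for every $\beta\ne\alpha$ close to $\alpha$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:indep}]
Each non-metered bus $n$ of the section contributes two fields \eqref{eq:field}, obtained by differentiating in $s_n^*$ and $s_n$. Their coefficients are polynomials in the parameters. It suffices to find one complex parameter point at which all these fields are independent modulo $\mathcal{G}$. Some minor is then a nonzero polynomial. It remains nonzero when written in the real and imaginary parts of the physical parameters.

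\emph{Step 1: Removing the known loads.} Multiplying all loads by a common nonzero factor amounts to rescaling $t$. This preserves $\mathcal{G}$ and does not affect independence. If independence holds with zero loads on $\mathcal{C}$, it holds for a small multiple of the prescribed loads. After rescaling, it holds for the prescribed loads. We may therefore assume that the known loads vanish.

Split each cluster that meets $\mathcal{O}$ into connected parts containing one non-metered bus each, and set the impedances inside the parts to zero. For a cluster that does not meet $\mathcal{O}$, set the impedance feeding its trunk bus to zero. This leaves a section of at most $S$ buses, all with unknown loads, whose clusters have at most $L$ buses.

\emph{Step 2: The induction.} Build this section one bus at a time, cluster by cluster from the top, with parents before children. We show that at every stage the fields are independent modulo $\mathcal{G}$ for some, and hence almost all, parameters.

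For the first bus, take $z=z^*=1$ and $l=1$ in \eqref{eq:push}. One field has $g=0$ and the term $ty^2$ in $f$. The other has $f=0$ and the term $tx^2$ in $g$. They are independent modulo $\mathcal{G}$.

At a later stage, let $n_j$ be the lowest trunk bus built so far. Let $\mathcal{A}$ be spanned by $\mathcal{G}$ and the fields of the clusters above $n_j$. This space does not depend on $z_{n_j}$. By Lemma~\ref{le:room}, the space $(\Phi_j)_*\mathcal{U}$ has rank at least $2L+3$ modulo $\mathcal{A}$ for some value of that impedance. Together with independence of the fields above $n_j$, this is the nonvanishing of a minor. So we can fix parameters at which both this property and the induction hypothesis hold.

Let $\mathcal{A}^+$ be spanned by $\mathcal{A}$ and the at most $2L$ fields of the current cluster. Then
\[
\mathcal{W}:=\{\mathbf{b}\in\mathcal{U}:(\Phi_j)_*\mathbf{b}\in\mathcal{A}^+\}
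\]
has codimension at least $3$. It contains $(t,0)$ and $(0,t)$, which give the fields of $n_j$. The next bus is added in one of two ways.

\emph{Step 3: Adding a lateral bus.} Let the new bus be a leaf attached to bus $n$ of the current cluster. A small additional draw $\mathbf{b}(t)$ at $n$ changes $\mathbf{c}_j$, to first order, by $\mathbf{H}\mathbf{b}$ for a linear map $\mathbf{H}$ on $\mathcal{U}$. Each $\Lambda_z$ is tangent to the identity at the origin, so $\mathbf{H}\mathbf{b}$ and $\mathbf{b}$ have the same lowest-order term. Hence $\mathbf{H}$ is invertible. The vectors $\mathbf{H}(t,0)$ and $\mathbf{H}(0,t)$ give the fields of bus $n$, and so lie in $\mathcal{W}$. Take $\rho$ and $\alpha$ from Lemma~\ref{le:plane} applied to $\mathbf{H}^{-1}\mathcal{W}$.

By \eqref{eq:line}, a leaf with load $s$ and impedance $z$ draws from $n$
\[
\mathbf{b}(t)=(s^*,s)\,t+(z^*,z)\,ss^*\,t\tau
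\]
where its own variable $\tau$ solves $\tau=t(1+zs^*\tau)(1+z^*s\tau)$. Choose
\[
(z^*,z)=(1,\rho)/\eta,\qquad s^*=\alpha\eta/\rho,\qquad s=\eta^2.
\]
Then $zs^*=\alpha$ and $z^*s=\eta$. As $\eta\to0$, we have $\tau\to t/(1-\alpha t)$ and $\mathbf{b}\to\mathbf{0}$, coefficient by coefficient. So $\mathbf{H}$ and the old fields converge to their values without the leaf. Moreover,
\begin{align*}
\partial_s\mathbf{b}-(0,t)&\to(\alpha/\rho)\,\mathbf{e}(\alpha)\\
\eta^{-1}\big[\partial_{s^*}\mathbf{b}-(t,0)\big]&\to\mathbf{e}(\alpha)+\alpha\,\partial_\alpha\mathbf{e}(\alpha).
\end{align*}
Subtract the fields of $n$ from the two new fields, and rescale as above. The enlarged family then converges to one that is independent modulo $\mathcal{G}$. It is therefore independent for small $\eta\ne0$.

\emph{Step 4: Adding a trunk bus.} Take $\rho,\alpha,\beta$ from Lemma~\ref{le:plane} applied to $\mathcal{W}$. The load of $n_j$ enters $\mathbf{c}_j$ only through the additive term $(s_{n_j}^*,s_{n_j})t$. It therefore affects neither $\Phi_j$ nor any old field. The old fields do not depend on the new bus either. Choose this load and the impedance $z$ of the new line as
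\[
(s_{n_j}^*,s_{n_j})=-(\alpha/\rho,\beta)/\eta,\qquad(z^*,z)=\eta\,(1,\rho).
\]
Write $\mathbf{c}_j=\mathbf{c}=(c_1,c_2)$. As $\eta\to0$, we have $\eta\,\mathbf{c}\to-(\alpha/\rho,\beta)t$. The two new fields are the images under $(\Phi_j)_*$ of $(\Psi_{\mathbf{c}}\circ\Lambda_z)_*(t\partial_x)$ and $(\Psi_{\mathbf{c}}\circ\Lambda_z)_*(t\partial_y)$. By \eqref{eq:push}, the first of these equals
\[
\frac{t\big[(1-zx+zc_1)\partial_x-zt(\partial_t+c_1'\partial_x+c_2'\partial_y)\big]}{1-z^*y+z^*c_2}.
\]
It converges to
\[
\frac{t}{1-\beta t}\,(1,\rho\beta t)=(t,0)+\beta\,\mathbf{e}(\beta)\in\mathcal{U}.
\]
In the same way, the second converges to
\[
\frac{t}{1-\alpha t}\,(\alpha t/\rho,1)=(0,t)+(\alpha/\rho)\,\mathbf{e}(\alpha)\in\mathcal{U}.
\]
The two limits are independent modulo $\mathcal{W}$. So the new fields are independent modulo $\mathcal{A}^+$ for small $\eta\ne0$. This completes the induction.
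\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:fixed}]
The upper bound follows as in Lemma~\ref{le:gamma}.

For the lower bound, let $\mathbf{u}'$ collect the metered loads other than $s_1$. Write $t_n:=\epsilon/|V_n|^2$. Given $t_1=t$, let $c(t)$ be the admittance drawn at bus $1$ by everything except $s_1$. Let $\mathbf{q}(t)$ collect $c(t)$ and the ratios $t/t_m$, $m\in\mathcal{M}$. It does not depend on $s_1$. Write $\dot{\mathbf{q}}(t)=\sum_{d\ge1}\dot{\mathbf{q}}_dt^d$. The sweep in the proof of Lemma~\ref{le:reduce} expresses $\mathbf{r}_1,\ldots,\mathbf{r}_\kappa$ polynomially in the terms of $\mathbf{q}$ of degree at most $\kappa$ and their conjugates. By the definition of $\kappa$, uniformly over unit $\bd$,
\begin{equation}\label{eq:qd}
\max_{\mathbf{u}',\,d\le\kappa}\|\dot{\mathbf{q}}_d\|\gtrsim1.
\end{equation}

Let $\bd$ attain $\gamma_0$, and fix $\mathbf{u}'$. The first line gives $V_1\big(1+z_1s_1^*t_1+z_1c(t_1)\big)=1$. Differentiating the logarithm of its modulus yields
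\[
\big|\mathrm{Re}\big(z_1V_1\dot c(t_1)\big)\big|\lesssim\gamma_0.
\]
The other entries of $\dot{\mathbf{q}}(t_1)$ are also $\lesssim\gamma_0$ in modulus, because $t_1/t_m=|V_m|^2/|V_1|^2$.

As $\epsilon\to0$, the map $s_1\mapsto(1-V_1)/\epsilon$ converges in $C^1$ to $z_1s_1^*$ plus a constant. So $V_1$ covers a disc of radius $\asymp\epsilon$ near $1$. There is thus an interval of values $\nu=t_1/\epsilon$, of length $\asymp\epsilon$ and near $1$, each attained with two angles of $V_1$ that differ by $\asymp\epsilon$. On this interval, $\|\dot{\mathbf{q}}(\epsilon\nu)\|\lesssim\gamma_0/\epsilon$.

Take $\kappa$ equally spaced points of the interval. The divided differences of $\dot{\mathbf{q}}(\epsilon\nu)/\nu$ at these points are $\lesssim\gamma_0\epsilon^{-\kappa}$. This function equals $\sum_{d\le\kappa}\epsilon^d\dot{\mathbf{q}}_d\nu^{d-1}$ plus a remainder whose derivatives of order below $\kappa$ are $\lesssim\epsilon^{\kappa+1}$. Newton's interpolation formula gives
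\[
\epsilon^d\|\dot{\mathbf{q}}_d\|\lesssim\gamma_0\epsilon^{-\kappa}+\epsilon^{\kappa+1},\qquad d\le\kappa.
\]
All constants are uniform in $\mathbf{u}'$. Together with \eqref{eq:qd}, this yields $\gamma_0\gtrsim\epsilon^{2\kappa}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:limit}]
The proof combines compression, as in~\cite{Mandache}, with the antipodal argument used for nonlinear widths~\cite{DHM}.

(a) For each section, let $\Gamma(x,y,t)$ be the ratio of the voltage feeding it to the voltage at its key bus. It is the product of the factors $1+zx$ along the section. Let $\dagger$ conjugate the coefficients of a series and exchange $x$ and $y$. Then $\Phi^y=(\Phi^x)^\dagger$ and $t/\Phi^t=\Gamma\Gamma^\dagger$, while $V_0/V_m$ is a product of factors $\Gamma(\xi_a)$. By the proof of Lemma~\ref{le:reduce}, the terms of degree at most $k$ in $\Phi^x$ and $\Gamma$ determine all readings and metered phasors modulo $\lambda^{k+1}$.

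At $t=0$ the maps \eqref{eq:shunt} are the identity, so only the terms divisible by $t$ depend on $\mathbf{s}$. Over all sections, these have
\[
d\le(2M-1)\cdot4\tbinom{k+2}{3}\le D
\]
real coefficients. They define a continuous map from the box of admissible loads to $\mathbb{R}^d$.

The claim is trivial if $d\ge2O$. Otherwise, identify the box with $[-1,1]^{2O}$, and let $\mathcal{K}$ be the union of its $d$-dimensional faces. As the $d$-skeleton of a contractible complex, $\mathcal{K}$ is $(d-1)$-connected. Negation acts freely on it. Hence there is a continuous odd map from the $d$-sphere to $\mathcal{K}$~\cite[Prop.~5.3.2]{Matousek}. By the Borsuk--Ulam theorem, every continuous map from the $d$-sphere to $\mathbb{R}^d$ identifies two antipodal points. So two opposite points of $\mathcal{K}$ have the same $d$ coefficients. All but at most $d$ of their entries are $\pm1$. By Lemma~\ref{le:series}, their readings and metered phasors differ by at most $\frac32\sum_{i>k}\theta^i\le3\theta^{k+1}$.

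(b) By the chain rule, the Kullback--Leibler divergence between the two laws of the entire experiment is at most $T(M+2)\,9\theta^{2k+2}/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. In each of at least $2O-D$ entries, any estimate is half an interval or more away from one of the two vectors. Every outcome is therefore a failure for at least one of them. The two failure probabilities thus sum to at least $1/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{co:place}]
Fix upper bounds on $L$ and $S$; there are at most $N^2$ choices. For each bus $n$ and count $e$, tabulate the least number of meters in the subtree of $n$ subject to three conditions. Bus $n$ is on the trunk, the bounds hold within the subtree, and the part of the section of $n$ inside the subtree has $e$ non-metered buses.

To fill in the table for $n$, decide whether $n$ is metered and scan its children. Each child is either off the trunk together with its whole subtree, or on the trunk with one of its own table entries. It suffices to remember the running cluster count, whether zero, one, or more trunk children have been seen, and the count $e$ of the trunk child if there is exactly one. This takes polynomial time. The table at bus $1$ shows whether $M$ meters suffice.

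By the lower bound in \eqref{eq:main}, the minimum of $\max\{L,R\}$ is at most $\kappa_{\mathrm{opt}}+2$. The upper bound then gives $\kappa\le2(\kappa_{\mathrm{opt}}+2)+4$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{BKV} S.~Bhela, V.~Kekatos, and S.~Veeramachaneni, ``Enhancing observability in distribution grids using smart meter data,'' arXiv:1612.06669, 2016.
\bibitem{PartI} S.~Bhela, V.~Kekatos, and S.~Veeramachaneni, ``Smart inverter grid probing for learning loads: Part I -- Identifiability analysis,'' arXiv:1806.08834, 2018.
\bibitem{GSIP} S.~Bhela, V.~Kekatos, and S.~Veeramachaneni, ``Power distribution system observability with smart meter data,'' in \emph{Proc. IEEE GlobalSIP}, 2017.
\bibitem{PartII} S.~Bhela, V.~Kekatos, and S.~Veeramachaneni, ``Smart inverter grid probing for learning loads: Part II -- Probing injection design,'' arXiv:1806.08836, 2018.
\bibitem{CK} G.~Cavraro and V.~Kekatos, ``Graph algorithms for topology identification using power grid probing,'' arXiv:1803.04506, 2018.
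\bibitem{IPF} Y.~Yuan, S.~H. Low, O.~Ardakanian, and C.~J. Tomlin, ``Inverse power flow problem,'' arXiv:1610.06631, 2016.
\bibitem{Tutorial} D.~Deka, V.~Kekatos, and G.~Cavraro, ``Learning distribution grid topologies: A tutorial,'' arXiv:2206.10837, 2022.
\bibitem{Rin} N.~Rin, I.~Shames, I.~Petersen, and E.~Ratnam, ``Data requirements for electric grid topology and admittance estimation,'' arXiv:2605.00404, 2026.
\bibitem{Mandache} N.~Mandache, ``Exponential instability in an inverse problem for the Schr\"odinger equation,'' \emph{Inverse Problems}, vol.~17, pp.~1435--1444, 2001.
\bibitem{KRS} H.~Koch, A.~R\"uland, and M.~Salo, ``On instability mechanisms for inverse problems,'' \emph{Ars Inveniendi Analytica}, paper no.~7, 2021.
\bibitem{KLU} Y.~Kurylev, M.~Lassas, and G.~Uhlmann, ``Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations,'' \emph{Invent. Math.}, vol.~212, pp.~781--857, 2018.
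\bibitem{Orbit} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S. Wein, ``Estimation under group actions: Recovering orbits from invariants,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~66, 2023.
\bibitem{Trias} A.~Trias, ``The holomorphic embedding load flow method,'' in \emph{Proc. IEEE PES General Meeting}, 2012.
\bibitem{BZ} S.~Bolognani and S.~Zampieri, ``On the existence and linear approximation of the power flow solution in power distribution networks,'' \emph{IEEE Trans. Power Syst.}, vol.~31, no.~1, pp.~163--172, 2016.
\bibitem{BW} M.~E. Baran and F.~F. Wu, ``Optimal sizing of capacitors placed on a radial distribution system,'' \emph{IEEE Trans. Power Del.}, vol.~4, no.~1, pp.~735--743, 1989.
\bibitem{BC} A.~Taveira Blomenhofer and A.~Casarotti, ``Nondefectivity of invariant secant varieties,'' preprint, 2023.
\bibitem{Eisenbud} D.~Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.
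\bibitem{DHM} R.~A. DeVore, R.~Howard, and C.~Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, vol.~63, pp.~469--478, 1989.
\bibitem{Matousek} J.~Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\end{thebibliography}
\end{document}
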